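\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bu}{{\bf u}}
\newcommand{\Abu}{A_{\bf u}}
\newcommand{\Sbu}{S_{\bf u}}
\newcommand{\fdan}{f^\delta_{\alpha,N}}
\newcommand{\gdn}{{\bf g}^\delta_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Minimax rates for arbitrary convex penalties in statistical inverse learning and the threshold $2/5$}
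\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal convergence rates in Bregman distance, under the classical source condition, for linear inverse problems observed at $N$ random design points. The convex penalty, the forward operator and the design measure are arbitrary, subject to standard boundedness and compactness conditions. Up to logarithms, a polynomial rate is attainable if and only if a nonlinear effective dimension, the metric entropy of the source set in the data space, obeys the corresponding bound. We then find the exact range in which Tikhonov regularization is always optimal. For a squared Banach space norm it reads as follows. If any method converges at the rate $N^{-\gamma}$ with $2/5<\gamma<1/2$, then so does Tikhonov regularization. On the other hand, there is a problem in which the exponent $2/5$ is attainable, while Tikhonov regularization does not exceed the exponent $1/3$ with any parameter choice.
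\end{abstract}

\section{Introduction}

A regularization method should be judged against the best that any method can do with the same data. For linear inverse problems observed at random design points, this comparison is well understood when the penalty is a squared Hilbert space norm. A single function, the effective dimension, then determines the minimax rate, and Tikhonov regularization attains that rate \cite{CDV,BM}. Both facts rest on spectral theory, which is not available for other penalties.

Bubba, Burger, Helin and Ratti \cite{BBHR} initiated the study of general convex penalties in this setting. For $p$-homogeneous penalties with $1<p\le 2$ they obtained the rate $(\delta^2/N)^{1/3}$ in the symmetric Bregman distance. They did not derive lower bounds, and they concluded by asking whether optimal rates can be reached and what happens for $p=1$. Our aim is to settle the optimality question for all convex penalties at once.

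Let $A$ be a linear operator that maps a Banach space $X$ to functions on a set $U$. We observe
\begin{equation}\label{eq:obs}
g_i^\delta=(Af^\dagger)(u_i)+\delta\xi_i,\qquad i=1,\dots,N,
\end{equation}
where the $u_i$ are drawn independently from a design measure $\mu$ and the $\xi_i$ are independent standard Gaussian vectors. Given a convex penalty $R$, the regularized solution is
\begin{equation}\label{eq:tik}
\fdan\in\argmin_{f\in X}\Big\{\frac1{2N}\sum_{i=1}^N|(Af)(u_i)-g_i^\delta|^2+\alpha R(f)\Big\}.
\end{equation}
The ground truth satisfies the source condition $A_\mu^*w\in\partial R(f^\dagger)$ with $\norm{w}_{L^2(\mu)}\le L$, where $A_\mu$ is $A$ regarded as an operator into $L^2(\mu)$. We write $\cN(\eps,L)$ for the $\eps$-entropy in $L^2(\mu)$ of the set of all exact data $Af^\dagger$ of this kind with $R(f^\dagger)$ bounded. Up to logarithmic factors, our results are the following.
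\begin{itemize}
\item In theorem \ref{thm:main} we show, for all $a\ge0$ and $b>0$, that some estimator converges at the rate
\[
L\Big(\frac{L^a\delta^2}{N}\Big)^{\frac1{2+b}}\qquad\text{if and only if}\qquad \cN(\eps,L)\lesssim L^a\eps^{-b}.
\]
The error is the symmetric Bregman distance plus the error in the value of the penalty. The second term can be omitted for $R=\frac1p\norm{\cdot}_X^p$ with $p>1$. No smoothness, strict convexity or homogeneity of $R$ is required.
\item The same theorem shows that for $a+b<1$ Tikhonov regularization attains every such rate that any method attains. For $R=\frac12\norm{\cdot}_X^2$, scaling leads to $a=b$, and the condition says that the exponent of $\delta^2/N$ exceeds $2/5$.
\item In theorem \ref{thm:sharp} we show that this threshold is sharp, including the endpoint. There is a norm for which the exponent $2/5$ is attainable, but \eqref{eq:tik} cannot do better than $1/3$. Similar examples exist in $2$-convex spaces.
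\item In section \ref{sec:strategies} we derive concrete rates, also for $p=1$. We find the optimal exponent for deconvolution of measures. For the random angle tomography model of \cite{BBHR} with a $C^k$ detector profile, $k\ge2$, we improve the exponent $1/3$ to $2k/(4k+1)$ for Besov penalties and obtain $k/(2k+1)$ for total variation.
\end{itemize}

Our rates are exact only up to powers of a logarithm, and we do not treat the regime $\delta\to0$. As in \cite{BM,BBHR}, a rate is a bound with a specified dependence on $L$, $\delta$ and $N$. For general $R$ the lower bound uses that it holds for large $\delta$. For penalties of the form $\frac1p\norm{Wf}_{L^p}^p$ with $1<p<\infty$, which include the Besov penalties of \cite{BBHR}, one fixed noise level is enough.

Bregman rates under the source condition go back to Burger and Osher \cite{BO}. White noise was treated in \cite{BHK}, and optimal rates for finitely smoothing operators in Besov scales were found in \cite{WSH}. For random design, the analysis of \cite{BBHR} was extended to shearlet penalties in \cite{BR}; see also the survey \cite{RHM}. Two recent works are closest to ours. Rastogi, Bubba, Helin and Ratti \cite{RBHR} prove matching upper and lower bounds in norm for the $\ell^1$ penalty, assuming a variational source condition, spectral decay of a kernel and a weighted bi-Lipschitz property of the operator. Joseph and Rajan \cite{JR} allow general convex penalties and obtain upper bounds, which they point out are not sharp in general. We know of no earlier minimax lower bound that applies to an arbitrary convex penalty and operator.

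For metric losses it is classical that entropy determines the minimax rate, and we use the information bound of Yang and Barron \cite{YB}. The obstacle here is that a Bregman distance need not satisfy any form of the triangle inequality and may vanish on large sets, so that an accurate estimator does not yield a test. We overcome this by applying a fixed point theorem to the mean of the estimator, followed by a smoothing argument adapted from Pisier's bound on the $K$-convexity constant \cite{Pisier}. Upper bounds for penalized least squares usually assume empirical or bracketing entropy \cite{vdG}, whereas our lower bound only supplies entropy in $L^2(\mu)$. To bridge this gap we combine a decomposition of convex bodies in the manner of Milman and Pisier (see \cite{Pisier}) with blockwise matrix concentration as used by Krieg and Ullrich \cite{KU}. This step produces the condition $a+b<1$. Other instances in which least squares is suboptimal are given in \cite{BirgeMassart,Chatterjee,KRG}.

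The rest of the paper is arranged as follows. Section \ref{sec:prelim} contains the setting and the main results. Lower bounds are proved in section \ref{sec:lower} and upper bounds in section \ref{sec:upper}. Section \ref{sec:strategies} gives applications, and section \ref{sec:sharp} establishes the sharpness of the threshold. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes a constant that may change from line to line. It may depend on $A$, $R$, $\mu$, the exponents and the bound on $R(f^\dagger)$, but never on $\eps$, $L$, $\delta$ or $N$. The symbols $\lesssim$ and $\simeq$ hide such constants. For a subset $K$ of a Hilbert space, $H(K,\eps)$ is the logarithm of the least number of closed balls of radius $\eps$, with arbitrary centres, that cover $K$.

\subsection{Sampling operator}

Let $\mu$ be a probability measure on a Borel set $U\subset\R^d$, let $V=\R^m$, and let $Y_\mu=L^2(U,\mu;V)$ have norm $\norm{\cdot}_\mu$ and closed unit ball $\Ball$. We write $A_uf=(Af)(u)$. For $\bu=(u_i)_{i=1}^N$ we set $\Sbu g=(g(u_i))_{i=1}^N$ and $\Abu=\Sbu A$. The space $V^N$ carries the inner product $\langle{\bf v},\tilde{\bf v}\rangle_N=\frac1N\sum_i\langle v_i,\tilde v_i\rangle$. Thus \eqref{eq:obs} reads $\gdn=\Abu f^\dagger+\delta\xi$, where $\xi=(\xi_i)_{i=1}^N$ is independent of $\bu$.

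\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] The operators $A_u:X\to V$ are uniformly bounded, and $u\mapsto A_uf$ is measurable for each $f\in X$.
\item[(b)] The functional $R:X\to[0,\infty]$ is convex, $R(0)=0$, and the sets $M_\rho=\{R\le\rho\}$ are bounded.
\item[(c)] In some Hausdorff vector topology on $X$, every $M_\rho$ is compact and metrizable and every $A_u$ is continuous on $M_\rho$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. By convexity $M_{\lambda\rho}\subset\lambda M_\rho$ for $\lambda\ge1$, and hence
\begin{equation}\label{eq:sup}
\sup_{u\in U}|A_uf|\le C(1+R(f)).
\end{equation}
By dominated convergence, the sets $B_\rho=A_\mu M_\rho$ are compact in $Y_\mu$.

\subsection{Problem setting}

The source set and its image in the data space are
\begin{align*}
\Omega(\rho,L)&=\{(f,w)\in M_\rho\times Y_\mu \;|\; A_\mu^*w\in\partial R(f),\ \norm{w}_\mu\le L\},\\
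\Sigma(\rho,L)&=\{A_\mu f\;|\;(f,w)\in\Omega(\rho,L)\text{ for some }w\}.
\end{align*}
We call $\cN_\rho(\eps,L)=H(\Sigma(\rho,L),\eps)$ the \emph{nonlinear effective dimension}. If $R$ is half of a squared Hilbert space norm and $A_\mu^*A_\mu$ has eigenvalues of order $j^{-1/b}$, then for fixed $L$ it grows like $\eps^{-b}$, as does the usual effective dimension.

An \emph{estimator} assigns to the data, in a measurable way, a point $\hat f$ and a subgradient $\hat r\in\partial R(\hat f)$. For $(f^\dagger,w)\in\Omega(\rho,L)$ and $r^\dagger=A_\mu^*w$, the one-sided and symmetric Bregman distances are
\[
\Delta_{f^\dagger}(\hat f)=R(\hat f)-R(f^\dagger)-\langle r^\dagger,\hat f-f^\dagger\rangle,\qquad
D_R(\hat f,f^\dagger)=\langle\hat r-r^\dagger,\hat f-f^\dagger\rangle .
\]
They satisfy $0\le\Delta_{f^\dagger}(\hat f)\le D_R(\hat f,f^\dagger)$. Our loss is
\[
\ell(\hat f,f^\dagger)=D_R(\hat f,f^\dagger)+|R(\hat f)-R(f^\dagger)|.
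\]
Minimizers in \eqref{eq:tik} exist by assumption \ref{ass}. By Tikhonov regularization we mean any measurable choice of minimizer, together with the subgradient given by the optimality condition
\begin{equation}\label{eq:opt}
\alpha\hat r=\Abu^*(\gdn-\Abu\fdan).
\end{equation}

\begin{defn}\label{def:rate}
Let $a\ge0$ and $b>0$. A family of estimators \emph{attains the rate} $(a,b)$ if for every $\rho\ge1$ there are $C,c\ge1$ such that, with $\sigma=\delta/\sqrt N$,
\begin{equation}\label{eq:rate}
\sup_{(f^\dagger,w)\in\Omega(\rho,L)}\E\,\ell(\hat f,f^\dagger)\le CL\,(L^a\sigma^2)^{\frac1{2+b}}\log^c(e/\sigma)
\end{equation}
whenever $L\ge1$, $1\le\delta\le\sqrt N$ and the right-hand side is at most $1$. The estimators may depend on $A$, $R$, $\mu$, $\rho$, $L$, $\delta$ and $N$.
\end{defn}

The bound $L^{4/3}(\delta^2/N)^{1/3}$ of \cite{BBHR} corresponds to $a=b=1$. The Hilbert space rates of \cite{BM} for this source condition correspond to $a=b<1$.

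\subsection{Main results}

\begin{thm}\label{thm:main}
Let $a\ge0$ and $b>0$. The following two statements are equivalent.
\begin{itemize}
\item[(i)] Some family of estimators attains the rate $(a,b)$.
\item[(ii)] For every $\rho\ge1$ there are $C,c\ge1$ such that
\[
\cN_\rho(\eps,L)\le CL^a\eps^{-b}\log^c(e/\eps)\qquad\text{for all } L\ge1,\ 0<\eps\le1/L.
\]
\end{itemize}
If $a+b<1$, they are also equivalent to the following statement.
\begin{itemize}
\item[(iii)] Tikhonov regularization attains the rate $(a,b)$ with a parameter choice of the form $\alpha=CL^{-1}(L^a\sigma^2)^{1/(2+b)}\log^c(e/\sigma)$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:variants}
Each of the following weaker forms of (i) already implies (ii).
\begin{itemize}
\item[(1)] For given $\rho$, $L$ and $\sigma$, the bound \eqref{eq:rate} holds for all sufficiently large $N$.
\item[(2)] $R=\frac1p\norm{\cdot}_X^p$ with $1<p<\infty$, and (1) holds with $D_R$ in place of $\ell$.
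\item[(3)] $R(f)=\frac1p\norm{Wf}_{L^p}^p$ with $1<p<\infty$ and a bounded linear operator $W$ from $X$ to an $L^p$ space, and \eqref{eq:rate} holds with $D_R$ in place of $\ell$ for one fixed $\delta\ge1$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:sharp}
For every $b\in[\frac12,1)$ there are $X$, $A$ and $\mu$ satisfying assumption \ref{ass} with $R=\frac12\norm{\cdot}_X^2$ such that the rate $(b,b)$ is attainable, but for $\delta=1$ and all large $N$
\[
\sup_{(f^\dagger,w)\in\Omega(1,1)}\E\inf_{\alpha>0}D_R(\fdan,f^\dagger)\gtrsim\frac{N^{-1/3}}{\log N}.
\]
For $b>\frac12$ the space $X$ is $2$-convex.
\end{thm}

\begin{cor}\label{cor:main}
Let $R=\frac12\norm{\cdot}_X^2$ and $\frac25<\gamma<\frac12$. Suppose that some family of estimators satisfies
\[
\sup_{(f^\dagger,w):\ \norm{w}_\mu\le1}\E D_R(\hat f,f^\dagger)\le C\Big(\frac{\delta^2}N\Big)^{\gamma}\log^c\Big(\frac{eN}{\delta^2}\Big)
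\]
whenever $\delta\ge1$ and $\delta^2/N$ is sufficiently small. Then so does Tikhonov regularization, with other constants $C$ and $c$. The statement is false for $\gamma=\frac25$.
\end{cor}

\begin{proof}
Write $\gamma=1/(2+b)$, so that $0<2b<1$. Divide the data by $L$, apply the given estimator and multiply the result by $L$. This yields \eqref{eq:rate} with $a=b$ and the loss $D_R$ for all $\delta\ge L$. Theorem \ref{thm:variants}(2) and theorem \ref{thm:main} give the first claim, since $R(f^\dagger)$ is bounded when $\norm{w}_\mu\le1$. The second claim is theorem \ref{thm:sharp} with $b=\frac12$.
\end{proof}

\begin{rem}
For general $R$ the term $|R(\hat f)-R(f^\dagger)|$ cannot be removed from (i). Let $R$ be the total mass on positive measures and $+\infty$ on all other measures. Then $\hat f=0$ and $\hat r\equiv1$ give $D_R=0$ for every ground truth, however large the source set is.
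\end{rem}

\subsection{Bregman balls in the data space}

It is convenient to transfer the penalty to $Y_\mu$ by setting $\Psi(g)=\inf\{R(f)\,|\,A_\mu f=g\}$. The infimum is attained when it is finite, so $\Psi$ is convex and has the compact sublevel sets $B_\rho$. Moreover, $A_\mu^*w\in\partial R(f)$ holds if and only if $w\in\partial\Psi(A_\mu f)$ and $R(f)=\Psi(A_\mu f)$. Hence $\Sigma(\rho,L)$ consists of those $g\in B_\rho$ at which $\Psi$ has a subgradient of norm at most $L$.

Given a \emph{centre} $(g_0,w_0)$ with $w_0\in\partial\Psi(g_0)$, we write
\[
\Delta_0(g)=\Psi(g)-\Psi(g_0)-\langle w_0,g-g_0\rangle_\mu,\qquad K(\rho,t)=\{g\in B_\rho\;|\;\Delta_0(g)\le t\}.
\]
The Bregman balls $K(\rho,t)$ are compact and convex. The source set is in general not convex, but the two can be compared in both directions.

\begin{lemma}\label{lem:balls}
Let $\rho,L,\eps>0$.
\begin{itemize}
\item[(1)] If a ball of radius $2\eps$ meets $\Sigma(\rho,L)$, the intersection lies in $K(\rho,8L\eps)$ for a centre with $g_0\in B_\rho$ and $\norm{w_0}_\mu\le L$.
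\item[(2)] If $\norm{w_0}_\mu\le L$, then for each $g_1\in K(\rho,L\eps)$ there is $g\in\Sigma(\rho+L\eps,3L)$ with $\norm{g-g_1}_\mu\le\eps$ and $\Delta_0(g)\le L\eps$. In particular,
\begin{equation}\label{eq:balls}
H(K(\rho,L\eps),2\eps)\le\cN_{\rho+L\eps}(\eps,3L).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For (1), take any point of the intersection as $g_0$. If $g$ is another one, and $w_0,w$ are subgradients of norm at most $L$, then $\Delta_0(g)\le\langle w-w_0,g-g_0\rangle_\mu\le8L\eps$.

For (2), let $g$ minimize $\Delta_0(\cdot)+\frac L\eps\norm{\cdot-g_1}_\mu^2$. Comparison with $g_1$ gives $\norm{g-g_1}_\mu\le\eps$ and $\Delta_0(g)\le\Delta_0(g_1)$. Hence $\Psi(g)\le\Psi(g_1)+\langle w_0,g-g_1\rangle_\mu\le\rho+L\eps$. Finally, $w_0+\frac{2L}\eps(g_1-g)$ belongs to $\partial\Psi(g)$ and has norm at most $3L$.
\end{proof}

\section{Lower bounds on the Bregman distance}\label{sec:lower}

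In this section we prove theorem \ref{thm:variants}, and with it the implication (i)$\Rightarrow$(ii). We show that an accurate estimator can be used to transmit any point of a Bregman ball through a noisy channel. Since the channel carries little information, the ball must have small entropy.

\subsection{Reduction to a Gaussian shift}

We first record some facts on homogeneous penalties. With $x^{[s]}=\operatorname{sign}(x)|x|^s$ and $1<p<\infty$, homogeneity and Taylor's formula give
\begin{equation}\label{eq:scalar}
\tfrac1p|y|^p-\tfrac1p|x|^p-x^{[p-1]}(y-x)\simeq\big(y^{[p/2]}-x^{[p/2]}\big)^2\simeq(|x|+|y-x|)^{p-2}|y-x|^2 .
\end{equation}
If $R=\frac1p\norm{\cdot}^p$ for some norm, then $\Delta_f(f')$ is at least the left-hand side with $x=\norm f$ and $y=\norm{f'}$. In cases (2) and (3) of theorem \ref{thm:variants} we therefore have
\begin{equation}\label{eq:hom}
|R(f')-R(f)|\lesssim\sqrt{R(f)\Delta_f(f')}+\Delta_f(f').
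\end{equation}
In case (3), integrating \eqref{eq:scalar} also gives, for $\lambda\ge1$,
\begin{equation}\label{eq:quasi}
\Delta_{f_0}(f')\lesssim\Delta_{f_0}(f)+\Delta_f(f'),\qquad\Delta_f(f+\lambda h)\lesssim\lambda^{p+2}\Delta_f(f+h).
\end{equation}

Fix $\rho_0\ge1$ and put $\bar\rho=\rho_0+7$. Let $c$ be the exponent in \eqref{eq:rate} belonging to $\bar\rho$, and set
\[
c_0=c(2+b)+2,\qquad\phi(\eps,L)=L^a\eps^{-b}\log^{c_0}(e/\eps).
\]
Let $L\ge1$ and $t=L\eps\le1$, and define $\sigma$ by
\begin{equation}\label{eq:sigma}
\eps^2\sigma^{-2}\log^2(e/\eps)=C_1\phi(\eps,L),\qquad C_1\ge1 .
\end{equation}
Since $L\le1/\eps$, we have $\log(e/\sigma)\lesssim\log(eC_1)\log(e/\eps)$. The right-hand side of \eqref{eq:rate}, with $3L$ in place of $L$, is thus at most $CC_1^{-1/(2+b)}\log^c(eC_1)\,t$. Given $\eta>0$, we can therefore choose $C_1=C_1(\eta)$ so that
\begin{equation}\label{eq:good}
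\E\Delta_{f^\dagger}(\hat f)\le\eta t,\qquad\E|R(\hat f)-R(f^\dagger)|\le\eta\sqrt t\qquad\text{on }\Omega(\bar\rho,3L),
\end{equation}
where we use \eqref{eq:hom} in cases (2) and (3). In cases (1) and (2), this holds for all large $N$ and $\delta=\sigma\sqrt N$. In case (3) it holds for $N=\lceil\delta^2/\sigma^2\rceil$.

\begin{lemma}\label{lem:shift}
In cases (1) and (2), let $\eta=\frac14$. There are a finite-dimensional subspace $E\subset Y_\mu$, with orthogonal projection $P$, and measurable maps $G:E\to Y_\mu$ and $s:E\to\R$ such that $\Psi(G)\le s\le C/\eps$ and the following holds. Let $g\in B_{\bar\rho}$, $w\in\partial\Psi(g)$ and $\norm w_\mu\le3L$, and let $y=Pg+\frac\sigma2\zeta$ with $\zeta$ standard Gaussian in $E$. Then
\begin{equation}\label{eq:shift}
\E\big[s(y)-\Psi(g)-\langle w,G(y)-g\rangle_\mu\big]\le t,\qquad\E|s(y)-\Psi(g)|\le\sqrt t .
\end{equation}
\end{lemma}

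\begin{proof}
Replace $\hat f$ by $0$ when $R(\hat f)>C_2/\eps$. This happens with probability at most $(\bar\rho+1)\eps/C_2$, and at $\hat f=0$ the two losses in \eqref{eq:good} are at most $CL$ and $\bar\rho$. For large $C_2$, the bounds \eqref{eq:good} thus remain true with $\eta=\frac12$. Both losses are now bounded by a number that does not depend on $N$.

Let $\beta>0$. As $B_{\bar\rho}$ is compact, we can choose $E$ with $\norm{g-Pg}_\mu\le\beta\sigma$ on $B_{\bar\rho}$. Fix representatives of a basis of $E$. For large $N$, the law of large numbers gives $\norm{\Sbu x}_N\le2\norm x_\mu$ for all $x\in E$ with probability at least $1-\beta$.

Given $y$, we simulate data as follows. Draw $\bu$. On the event just described, the Euclidean covariance of $\frac\sigma2\Sbu\zeta$ is at most $N\sigma^2I=\delta^2I$. We can hence add to $\Sbu y$ a centred Gaussian vector, independent of $y$, so that the sum has conditional law $N(\Sbu Pg,\delta^2I)$. Off the event, use arbitrary values. The Kullback--Leibler divergence between the laws of the observations \eqref{eq:obs} for $g$ and for $Pg$ equals $\norm{g-Pg}_\mu^2/(2\sigma^2)\le\beta^2/2$. So the simulated data are within $2\beta$ in total variation of true data for $g$.

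Apply $\hat f$ to the simulated data. For small $\beta$ it satisfies \eqref{eq:good} with $\eta=1$. Now put $G(y)=\E[A_\mu\hat f\,|\,y]$ and $s(y)=\E[R(\hat f)\,|\,y]$. These maps do not depend on $g$, and the claims follow from Jensen's inequality.
\end{proof}

\subsection{A fixed point argument}

Let $1\le\rho\le\rho_0+1$ and fix a centre with $g_0\in B_\rho$ and $\norm{w_0}_\mu\le L$. We abbreviate
\[
K=K(\rho,t),\qquad K'=K(\rho+\sqrt t,t).
\]
By convexity of $\Delta_0$ and $\Psi$, every $g$ with $\Psi(g)<\infty$ satisfies
\begin{equation}\label{eq:gauge}
g-g_0\in\max\Big\{1,\frac{\Delta_0(g)}t,\frac{\Psi(g)-\rho}{\sqrt t}\Big\}(K'-g_0).
\end{equation}
In the situation of lemma \ref{lem:shift}, let $T(g)=\E G(Pg+\frac\sigma2\zeta)$ be the mean of the estimator. By \eqref{eq:sup} we have $\norm G_\mu\le C/\eps$, so $T$ is continuous on $Y_\mu$. There is no reason for $T(g)$ to be close to $g$. Nevertheless, the range of $T$ comes close to every point of $K$.

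\begin{lemma}\label{lem:fixed}
For every $g_1\in K$ there is $g\in\Sigma(\rho+6\sqrt t,2L)$ such that
\[
\norm{T(g)-g_1}_\mu\le4\eps\qquad\text{and}\qquad\E\Delta_0\big(G(Pg+\tfrac\sigma2\zeta)\big)\le4t .
\]
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\rho+5\sqrt t\,]$ and equal to $0$ on $[\rho+6\sqrt t,\infty)$. Let $J=(I+\partial\Psi)^{-1}$ be the proximal map of $\Psi$, and define
\[
v(g)=\frac{L\,(g_1-T(g))}{\max\{\eps,\norm{g_1-T(g)}_\mu\}},\qquad
\Theta(x)=Jx+\chi(\Psi(Jx))\big(w_0+v(Jx)\big).
\]
The function $\Psi(Jx)$ is continuous, being the Moreau envelope of $\Psi$ minus $\frac12\norm{x-Jx}_\mu^2$. It is at most $\frac12\norm x_\mu^2$, so $J$ maps bounded sets into compact sets. Hence $\Theta:Y_\mu\to Y_\mu$ is continuous and compact.

Suppose that $x=\lambda\Theta(x)$ with $0\le\lambda\le1$, and let $g=Jx$. If $\chi(\Psi(g))=0$, then $(\lambda-1)g=x-g\in\partial\Psi(g)$. This gives $\Psi(g)\le\Psi(0)=0$, which is a contradiction. Thus $\Psi(g)<\rho+6\sqrt t$, and the set of all such $x$ is bounded. By Schaefer's theorem \cite[Thm.~11.3]{GT}, $\Theta$ has a fixed point $x$. For $g=Jx$, $v=v(g)$ and $\chi=\chi(\Psi(g))$ we obtain
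\[
w:=\chi\,(w_0+v)\in\partial\Psi(g),\qquad g\in\Sigma(\rho+6\sqrt t,2L).
\]

Write $T=T(g)$, $\bar s=\E s(y)$ and $\bar\Delta=\bar s-\Psi(g_0)-\langle w_0,T-g_0\rangle_\mu$. Then $\bar\Delta\ge\E\Delta_0(G(y))\ge0$. The first bound in \eqref{eq:shift} and the subgradient inequality at $g$ give
\[
\bar s-\Psi(g_1)\le t+\langle w,T-g_1\rangle_\mu .
\]
We insert the definition of $w$ and the identity $\langle w_0,T-g_1\rangle_\mu=\bar s-\Psi(g_1)-\bar\Delta+\Delta_0(g_1)$. Since $\Delta_0(g_1)\le t$, it follows that
\begin{equation}\label{eq:fp}
(1-\chi)\big(\bar s-\Psi(g_1)\big)+\chi\big(\bar\Delta+\langle v,g_1-T\rangle_\mu\big)\le2t .
\end{equation}
If $\chi<1$, then $\Psi(g)>\rho+5\sqrt t$, and the second bound in \eqref{eq:shift} gives $\bar s-\Psi(g_1)\ge4\sqrt t\ge4t$. Hence both terms in \eqref{eq:fp} are nonnegative, and $\chi\ge\frac12$. We conclude that $\bar\Delta+\langle v,g_1-T\rangle_\mu\le4t$. This proves both claims, because $\langle v,g_1-T\rangle_\mu=L\norm{g_1-T}_\mu$ whenever $\norm{g_1-T}_\mu\ge\eps$.
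\end{proof}

Next we show that the mean $T(g)$ can be located from an observation with slightly less noise.

\begin{prop}\label{prop:decode}
For every $\Lambda\ge1$ there are distributions $(\Prob_g)_{g\in Y_\mu}$ with
\begin{equation}\label{eq:KL}
\KL(\Prob_g\|\Prob_{g'})\le C_\Lambda\,\phi(\eps,L)\,\eps^{-2}\norm{g-g'}_\mu^2
\end{equation}
and a statistic $\tilde g$ with the following property. For each $g_1\in K$ there is $g\in\Sigma(\rho+6\sqrt t,3L)$ such that
\begin{equation}\label{eq:decode}
\Prob_g\big(g_1\in\tilde g+\Lambda^{-1}(K'-K')+5\eps\Ball\big)\ge\tfrac12 .
\end{equation}
The constant $C_\Lambda$ does not depend on $\rho$ or on the centre.
\end{prop}

\begin{proof}
Consider first cases (1) and (2). Choose an integer $1\le n\lesssim\log(e/\eps)$ such that $\norm{G-g_0}_\mu\le2^n\eps$, and let $z=1/(64\Lambda n)$. Let $\Prob_g$ be the law of $y'=Pg+\frac{z\sigma}2\zeta$. Then \eqref{eq:KL} follows from \eqref{eq:sigma}. With an independent copy $\zeta'$ of $\zeta$, define
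\[
\tilde g=\E_{\zeta'}\,G\big(y'+\tfrac\sigma2\sqrt{1-z^2}\,\zeta'\big).
\]
Given $g_1$, take $g$ from lemma \ref{lem:fixed} and put $F(\zeta)=G(Pg+\frac\sigma2\zeta)-g_0$. Let $\norm\cdot_*$ be the norm on $Y_\mu$ with unit ball $K'-K'+\Lambda\eps\Ball$, so that $\norm\cdot_*\le\norm\cdot_\mu/\eps$. By \eqref{eq:shift} we have $\E(s(y)-\rho)_+\le7\sqrt t$. Hence \eqref{eq:gauge} and lemma \ref{lem:fixed} give $\E\norm{F(\zeta)}_*\le1+4+7=12$. Lemma \ref{lem:smooth} now yields
\[
\E\norm{\tilde g-T(g)}_*\le32nz=\frac1{2\Lambda}.
\]
With probability at least $\frac12$ we thus have $T(g)\in\tilde g+\Lambda^{-1}(K'-K')+\eps\Ball$, which implies \eqref{eq:decode}.

In case (3), let $\Prob_g$ be the law of the observations \eqref{eq:obs} of the function $g$ with $N=\lceil\delta^2/\sigma^2\rceil$, and let $\tilde g=A_\mu\hat f$. Given $g_1$, take $g$ from lemma \ref{lem:balls}(2), and note that $g\in K'$. Let $f$ and $f_0$ be preimages of $g$ and $g_0$ that minimize $R$. With probability at least $\frac12$ we have $\Delta_f(\hat f)\le2\eta t$. On this event $f'=f+\lambda(\hat f-f)$ satisfies $\Delta_f(f')\le t$ by \eqref{eq:quasi}, if $\eta$ is small in terms of $\lambda\ge1$. Then \eqref{eq:quasi} and \eqref{eq:hom} give $\Delta_{f_0}(f')\le C_3t$ and $R(f')\le\rho+C_3\sqrt t$, with $C_3\ge1$ independent of $\lambda$. By \eqref{eq:gauge},
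\[
\lambda(\tilde g-g)=(A_\mu f'-g_0)-(g-g_0)\in C_3(K'-K').
\]
The choice $\lambda=C_3\Lambda$ gives \eqref{eq:decode}. It fixes $\eta$ and $C_1$ in terms of $\Lambda$, so \eqref{eq:KL} follows from \eqref{eq:sigma}.
\end{proof}

\subsection{From decoding to entropy}

\begin{prop}\label{prop:key}
For every $\Lambda\ge1$ we have
\[
H(K,14\eps)\le2H(K',\Lambda\eps)+2\cN_{\rho+6\sqrt t}(\Lambda\eps,3L)+C_\Lambda\phi(\eps,L).
\]
\end{prop}

\begin{proof}
Let $\mathcal P\subset K$ be a maximal set with mutual distances greater than $14\eps$, so that $H(K,14\eps)\le\log|\mathcal P|$. Draw $g_1$ uniformly from $\mathcal P$, take the corresponding $g$ from proposition \ref{prop:decode}, and observe a sample from $\Prob_g$. Let $\mathcal I$ be the mutual information between $g_1$ and this sample.

The set $\tilde g+\Lambda^{-1}(K'-K')+5\eps\Ball$ is covered by $e^{2H(K',\Lambda\eps)}$ balls of radius $7\eps$. It therefore contains at most that many points of $\mathcal P$, and it contains $g_1$ with probability at least $\frac12$. Fano's inequality for lists gives
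\[
\log|\mathcal P|\le2H(K',\Lambda\eps)+2\mathcal I+2\log2 .
\]
On the other hand, $\mathcal I\le\max_g\KL(\Prob_g\|\mathbb Q)$ for every distribution $\mathbb Q$. As in \cite{YB}, let $\mathbb Q$ be the uniform mixture of the $\Prob_{g'}$ over the centres $g'$ of a minimal $\Lambda\eps$-cover of $\Sigma(\rho+6\sqrt t,3L)$. Then \eqref{eq:KL} gives $\mathcal I\le\cN_{\rho+6\sqrt t}(\Lambda\eps,3L)+C_\Lambda\phi(\eps,L)$. Since $\phi\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:variants}]
We first bound $h(x)=H(B_1,x)$. Apply proposition \ref{prop:key} with $g_0=w_0=0$, $\rho=t=1$, $\eps=x/14$ and $\Lambda=98\lambda$, where $\lambda^{a+b}=8$. Here $K=K'=B_1$ and $\Sigma(7,3L)\subset7B_1$. Hence
\[
h(x)\le4h(\lambda x)+Cx^{-(a+b)}\log^{c_0}(e/x),\qquad0<x\le1 .
\]
We iterate until the argument exceeds $1$. As $4\lambda^{-(a+b)}=\frac12$ and $h(1)<\infty$, we obtain
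\begin{equation}\label{eq:global}
h(x)\lesssim x^{-(a+b)}\log^{c_0}(e/x),\qquad0<x\le1 .
\end{equation}

Now choose a new $\Lambda\ge28$ so large that
\[
\kappa:=2^{-b}+4\cdot336^a(28/\Lambda)^b<1,
\]
and let $t_0=1/(8\Lambda^2)$. Suppose that $L\ge1$, $L\eps\le t_0$ and $1\le\rho\le\rho_0+1$. By lemma \ref{lem:balls}(1),
\[
\cN_\rho(\eps,L)\le\cN_\rho(2\eps,L)+\sup H(K(\rho,t),\eps),\qquad t=8L\eps,
\]
where the supremum is over centres with $g_0\in B_\rho$ and $\norm{w_0}_\mu\le L$. We apply proposition \ref{prop:key} with $\eps/14$ and $112L$ in place of $\eps$ and $L$. By \eqref{eq:balls}, its first term is controlled by
\[
H(K',\Lambda\eps/14)\le H\big(K(\rho+\sqrt t,\Lambda t/2),\Lambda\eps/14\big)\le\cN_{\rho+\sqrt t+\Lambda t/2}(\Lambda\eps/28,336L).
\]
Since $\Lambda t\le\sqrt t$ and $6\sqrt t\le17\sqrt{L\eps}$, we arrive at
\[
\cN_\rho(\eps,L)\le\cN_\rho(2\eps,L)+4\,\cN_{\rho+17\sqrt{L\eps}}(\Lambda\eps/28,336L)+C\phi(\eps,L).
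\]
Put $n(\eps,L)=\cN_{\rho_0+\sqrt{L\eps}}(\eps,L)$. The product of $\Lambda\eps/28$ and $336L$ is $12\Lambda L\eps\le1$, and its square root is at least $18\sqrt{L\eps}$. Therefore
\begin{equation}\label{eq:rec}
n(\eps,L)\le n(2\eps,L)+4\,n(\Lambda\eps/28,336L)+C\phi(\eps,L)\qquad\text{if }L\eps\le t_0 .
\end{equation}

We claim that $n\le C_*\phi$ whenever $L\ge1$ and $L\eps\le1$. For $t_0\le L\eps\le1$ this follows from $n(\eps,L)\le h(\eps/(\rho_0+1))$ and \eqref{eq:global}, because $\eps^{-a}\le(L/t_0)^a$. In both terms on the right of \eqref{eq:rec}, the product of the two arguments is at least $2L\eps$. We may thus use induction on $\lceil\log_2(1/(L\eps))\rceil$, and \eqref{eq:rec} gives $n\le(\kappa C_*+C)\phi\le C_*\phi$ as soon as $C_*\ge C/(1-\kappa)$. Since $\cN_{\rho_0}\le n$, statement (ii) follows.
\end{proof}

\section{Upper bounds and convergence rates}\label{sec:upper}

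In this section we assume (ii) and complete the proof of theorem \ref{thm:main}. The implication (iii)$\Rightarrow$(i) is trivial. We write $\sigma=\delta/\sqrt N$ and
\begin{equation}\label{eq:eps}
\eps=C_4(L^a\sigma^2)^{\frac1{2+b}}\log^{c_4}(e/\sigma),\qquad t=L\eps,
\end{equation}
with large constants $C_4,c_4$. It suffices to prove $\E\ell\lesssim t$ when $t\le\frac13$. Note that $\sigma\le\eps\le1/L$, and that for any given $C$ and $c$ the constants in \eqref{eq:eps} can be chosen so that
\begin{equation}\label{eq:balance}
C\sigma^2L^a\eps^{-b}\log^c(e/\sigma)\le\eps^2 .
\end{equation}

\subsection{A general bound}

The following is the classical argument for least squares on a net.

\begin{proof}[Proof of (ii)$\Rightarrow$(i)]
Choose at most $e^{\cN_\rho(\eps,L)}$ pairs in $\Omega(\rho,L)$ whose images form a $2\eps$-net of $\Sigma(\rho,L)$. Let $(\hat f,\hat w)$ minimize $\norm{\Abu f-\gdn}_N$ among them, and put $\hat r=A_\mu^*\hat w$. Then $\hat h=\hat f-f^\dagger$ minimizes $Z_h=\norm{\Abu h}_N^2-2\delta\langle\xi,\Abu h\rangle_N$ over the differences $h=f-f^\dagger$. In particular, $\E Z_{\hat h}\le4\eps^2$.

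By \eqref{eq:sup}, these differences satisfy $|A_uh|\le M$ for a constant $M$. With $\lambda=1/(4\delta^2+M^2)$, integration over the noise gives
\[
\E e^{-\lambda NZ_h}\le\Big(\int_Ue^{-\lambda|A_uh|^2/2}\mu(du)\Big)^N\le e^{-\lambda N\norm{A_\mu h}_\mu^2/4}.
\]
Hence $\E\max_h(\frac14\norm{A_\mu h}_\mu^2-Z_h)\le\cN_\rho(\eps,L)/(\lambda N)\le\eps^2$ by (ii) and \eqref{eq:balance}. It follows that $\E\norm{A_\mu\hat h}_\mu^2\le20\eps^2$. Both $\hat f$ and $f^\dagger$ satisfy the source condition, so $\ell(\hat f,f^\dagger)\le3L\norm{A_\mu\hat h}_\mu$.
\end{proof}

\subsection{Sampling a convex set}

The estimator above depends on $\mu$ and searches a finite set. Tikhonov regularization searches a whole convex set, which may contain functions that are small in $Y_\mu$ and large on the sample. The next result controls their correlation with the noise when the entropy exponent is less than one. Moments of random variables are denoted by $\norm\cdot_{L^q}$.

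\begin{prop}\label{prop:sampling}
Let $\cK$ be a convex subset of a translate of some $M_\rho$, with $0\in\cK$. Suppose that $0<\theta<1$, $k\ge2$, $\eps>0$ and
\[
H(A_\mu\cK,x)\le k(\eps/x)^\theta\qquad\text{for }0<x\le\eps .
\]
Then, for all $q\ge1$ and with $C$ depending only on $\theta$ and $m$,
\[
\Gamma:=\sup_{h\in\cK}\frac{|\langle\xi,\Abu h\rangle_N|}{\norm{\Abu h}_N+\eps}\qquad\text{satisfies}\qquad\norm\Gamma_{L^q}\le Cq\sqrt{\frac{k\log^3k}N}.
\]
\end{prop}

\begin{proof}
By assumption \ref{ass}(c) the supremum can be restricted to a countable set. By monotone convergence it suffices to treat a finite set $\cK_0\subset\cK$ containing $0$. Put $Q=\conv A_\mu\cK_0-\conv A_\mu\cK_0$, and let $l$ be the least integer with $2^l\ge2k$. Since $\cK$ is convex, $H(Q,2\eps2^{-(j-l)/\theta})\le2^j$ for $j>l$. Lemma \ref{lem:decomp} splits the span of $Q$ orthogonally as $F_l\oplus\bigoplus_{j>l}E_j$, where $\dim F_l\le2^l$, $\dim E_j\le2^j$, and the projections $P_j$ onto $E_j$ satisfy
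\begin{equation}\label{eq:width}
\omega_j:=\E\sup_{g\in Q}\langle\zeta,P_jg\rangle_\mu\le Cj\,2^{j/2}\,2^{-(j-l)/\theta}\eps .
\end{equation}

Fix representatives of orthonormal bases of these spaces. Let $\kappa_j(u)$ be the sum of $|e(u)|^2$ over the basis of $E_j$, so that $\int\kappa_j\,d\mu\le2^j$. Define
\[
\beta_j=(j-l)^22^{j-l},\qquad U_0=\bigcup_{j>l}\{\kappa_j>N\beta_j\}.
\]
Markov's inequality gives $\mu(U_0)\le2^{l+1}/N$. Let $\Sbu'$ be the operator $\Sbu$ with the entries for $u_i\in U_0$ replaced by zero. The Gram operator $G_j=(\Sbu'|_{E_j})^*(\Sbu'|_{E_j})$ is a sum of independent positive operators of norm at most $\beta_j$, and $\E G_j\le I$. The matrix Chernoff inequality \cite{Tropp} gives $\Prob(\norm{G_j}\ge x)\le2^j(e/x)^{x/\beta_j}$ for $x\ge e$. Consequently,
\begin{equation}\label{eq:gram}
\big\|\,\norm{G_j}^{1/2}\big\|_{L^q}\le C\sqrt{\beta_j(j+q)} .
\end{equation}

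Let $\mathcal Z\subset V^N$ be spanned by $\Sbu F_l$ and by all vectors supported on $\{i\,|\,u_i\in U_0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. Almost surely, $\Abu h-\sum_j\Sbu'P_jA_\mu h\in\mathcal Z$ for all $h\in\cK_0$. Therefore
\[
|\langle\xi,\Abu h\rangle_N|\le\norm{\Pi\xi}_N\norm{\Abu h}_N+\sum_{j>l}X_j,\qquad X_j=\sup_{g\in Q}\langle(I-\Pi)\xi,\Sbu'P_jg\rangle_N .
\]
Given $\bu$, the variable $N\norm{\Pi\xi}_N^2$ is chi-squared with $\dim\mathcal Z$ degrees of freedom. This dimension is at most $2^l$ plus $m$ times a binomial variable with mean at most $2^{l+1}$. Hence the $L^q$ norm of $\norm{\Pi\xi}_N$ is at most $Cq\sqrt{k/N}$.

Given $\bu$, the variable $X_j$ is the support function of $P_jQ$ at a centred Gaussian vector with covariance at most $N^{-1}\norm{G_j}I$. By Gaussian comparison and the equivalence of Gaussian moments of seminorms \cite[Ch.~3]{LT}, its conditional $L^q$ norm is at most $C\sqrt{q\norm{G_j}/N}\,\omega_j$. With \eqref{eq:width} and \eqref{eq:gram} we obtain
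\[
\sum_{j>l}\norm{X_j}_{L^q}\le\frac{Cq\,\eps\,2^{l/2}}{\sqrt N}\sum_{j>l}(j-l)\,j^{3/2}\,2^{(j-l)(1-1/\theta)}\le Cq\,\eps\sqrt{\frac{k\log^3k}N}.
\]
The series converges because $\theta<1$. This proves the claim.
\end{proof}

\subsection{Tikhonov regularization for $a+b<1$}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
Fix $\theta\in(a+b,1)$ and $(f^\dagger,w)\in\Omega(\rho,L)$. Let $\eps$ and $t\le\frac13$ be as in \eqref{eq:eps}, and set $\alpha=\eps/L$. Write $\hat h=\fdan-f^\dagger$ and $D=D_R(\fdan,f^\dagger)$. Pairing \eqref{eq:opt} with $\hat h$ gives the identity used in \cite{BBHR},
\begin{equation}\label{eq:identity}
\norm{\Abu\hat h}_N^2+\alpha D=\delta\langle\xi,\Abu\hat h\rangle_N-\alpha\langle w,A_\mu\hat h\rangle_\mu .
\end{equation}

\emph{Step 1: a good event.} Consider the convex set
\[
\cK=\{h\in X\;|\;\Delta_{f^\dagger}(f^\dagger+h)\le t,\ \norm{A_\mu h}_\mu\le\eps\}.
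\]
We have $f^\dagger+\cK\subset M_{\rho+2t}$, and $A_\mu(f^\dagger+\cK)\subset K(\rho+2t,t)$ for the centre $(A_\mu f^\dagger,w)$. For $x\le\eps$, we apply \eqref{eq:balls} with $x/2$ and $2t/x\ge L$ in place of $\eps$ and $L$. By (ii),
\[
H(A_\mu\cK,x)\le\cN_{\rho+1}(x/2,6t/x)\lesssim t^ax^{-(a+b)}\log^c(e/x).
\]
Thus proposition \ref{prop:sampling} applies with $k=CL^a\eps^{-b}\log^c(e/\eps)$. Put $\gamma=\sqrt{k\log^3k/N}$ and
\[
Z=\sup_{h\in\cK}\big|\norm{\Abu h}_N^2-\norm{A_\mu h}_\mu^2\big| .
\]
By \eqref{eq:sup}, $|A_uh|\le C$ on $\cK$, so that $\big||A_uh|^2-|A_uh'|^2\big|\le C|A_u(h-h')|$ there. Gaussian symmetrization and the Sudakov--Fernique inequality give
\[
\E Z\lesssim\E\sup_{h\in\cK}\langle\xi,\Abu h\rangle_N\le\E\big[\Gamma(2\eps+\sqrt Z)\big]\lesssim\gamma\big(\eps+\sqrt{\E Z}\big),
\]
and hence $\E Z\lesssim\eps\gamma+\gamma^2$. The variable $Z$ is the norm of a sum of independent terms of norm at most $C/N$. The Hoffmann-J{\o}rgensen--Talagrand inequality \cite[Thm.~6.20]{LT} therefore gives $\norm Z_{L^q}\lesssim q(\E Z+1/N)\lesssim q(\eps\gamma+\gamma^2)$.

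Take $q=18\log(e/\sigma)$. Since $\log k\lesssim\log(e/\sigma)$, by \eqref{eq:balance} we can make $q\delta\gamma/\eps$ smaller than any fixed constant. Recall also that $\delta\ge1$. By Markov's inequality, with probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:event}
\delta\Gamma\le\eps/10\qquad\text{and}\qquad Z\le\eps^2/10 .
\end{equation}

\emph{Step 2: the loss on the good event.} Assume \eqref{eq:event}, and suppose that $\lambda=\max\{D/t,\norm{A_\mu\hat h}_\mu/\eps\}$ is at least $2$. Then $h=\hat h/\lambda\in\cK$. The numbers $x=D/(\lambda t)$ and $y=\norm{A_\mu h}_\mu/\eps$ satisfy $\max\{x,y\}=1$. Divide \eqref{eq:identity} by $\lambda\eps^2$. Since $\alpha t=\eps^2$ and $(y^2-\frac1{10})\eps^2\le\norm{\Abu h}_N^2\le4\eps^2$, we get
\[
2\big(y^2-\tfrac1{10}\big)+x\le\tfrac3{10}+y,\qquad\text{that is,}\qquad x+2y^2-y\le\tfrac12 .
\]
The left-hand side of the last inequality is at least $1$ if $y=1$ and at least $\frac78$ if $x=1$. This contradiction shows that $D\le2t$ and $\norm{A_\mu\hat h}_\mu\le2\eps$. As $R(\fdan)-R(f^\dagger)=\Delta_{f^\dagger}(\fdan)+\langle w,A_\mu\hat h\rangle_\mu$, we have $\ell\le6t$.

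\emph{Step 3: an a priori estimate.} With the centre $(0,0)$, \eqref{eq:balls} gives $H(B_{1/3},2x)\le\cN_1(x,1/x)$. Hence $H(B_1,x)\lesssim x^{-\theta}$ for $x\le1$. Let $\Gamma_n$ be the variable of proposition \ref{prop:sampling} for the set $M_1$, the scale $2^{-n}$ and $k=C2^{n\theta}$. Since $\theta<1$, every moment of $\Xi=1+\sqrt N\sum_{n\ge0}2^{-n/2}\Gamma_n$ is bounded uniformly in $N$. For $f\in M_1$, choosing $2^{-n}\simeq\norm{\Abu f}_N$ gives $\delta|\langle\xi,\Abu f\rangle_N|\lesssim\sigma\Xi\norm{\Abu f}_N^{1/2}$. By scaling and $\sigma\le1$,
\begin{equation}\label{eq:crude}
\delta|\langle\xi,\Abu f\rangle_N|\lesssim\Xi\sqrt{\norm{\Abu f}_N(1+R(f))}\qquad\text{whenever }R(f)<\infty .
\end{equation}
Let $\hat y=\norm{\Abu\fdan}_N$ and $\hat R=R(\fdan)$. Comparing $\fdan$ with $0$ in \eqref{eq:tik}, we find
\[
\tfrac12\hat y^2+\alpha\hat R\le C\hat y+C\Xi\sqrt{\hat y(1+\hat R)}\le\tfrac\alpha2(1+\hat R)+C\Xi^2\hat y/\alpha .
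\]
It follows that $1+\hat R\lesssim\Xi^4\alpha^{-3}$. Next, \eqref{eq:identity}, \eqref{eq:crude} and \eqref{eq:sup} give $\alpha D\lesssim\Xi(1+\hat R)$. Therefore $\ell\lesssim\Xi^5\alpha^{-4}$. Since $\alpha\ge\eps^2\ge\sigma^2$, we have $\norm\ell_{L^2}\lesssim\sigma^{-8}$.

The three steps and the Cauchy--Schwarz inequality yield $\E\ell\le6t+C\sigma^{-8}e^{-q/2}\le6t+C\sigma\lesssim t$.
\end{proof}

\section{Strategies for bounding the effective dimension}\label{sec:strategies}

\subsection{Entropy of the forward operator}

\begin{prop}\label{prop:entropy}
Suppose that $H(B_1,x)\lesssim x^{-\theta}\log^c(e/x)$ for $0<x\le1$ and some $\theta>0$.
\begin{itemize}
\item[(1)] Statement (ii) of theorem \ref{thm:main} holds with $(a,b)=(0,\theta)$.
\item[(2)] If $M_1$ is a neighbourhood of $0$ in $X$ and $D_R(f,f')\gtrsim\norm{f-f'}_X^2$ on each $M_\rho$, then it holds with $(a,b)=(\theta/2,\theta/2)$.
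\end{itemize}
\end{prop}

\begin{proof}
The first claim follows from $\Sigma(\rho,L)\subset\rho B_1$. For the second, two elements of $\Omega(\rho,L)$ whose images lie in a ball of radius $2\eps$ satisfy $\norm{f-f'}_X^2\lesssim D_R(f,f')\le8L\eps$. The part of $\Sigma(\rho,L)$ in such a ball thus lies in a translate of $C\sqrt{L\eps}\,B_1$. Hence
\[
\cN_\rho(\eps,L)\le\cN_\rho(2\eps,L)+C(L/\eps)^{\theta/2}\log^c(e/\eps).
\]
Iterate until the scale exceeds $1/L$. The remaining term is at most $H(\rho B_1,1/L)\lesssim L^\theta\log^c(eL)$, and $L^\theta\le(L/\eps)^{\theta/2}$.
\end{proof}

\subsection{Deconvolution of measures}

Let $X$ be the space of finite signed measures on the torus $\mathbb T^d$ and let $R=\norm\cdot_X$. Let $\mu$ be the uniform distribution, and let $A$ multiply the $k$th Fourier coefficient by $(1+|k|^2)^{-\nu/2}$, where $\nu>d$. The convolution kernel is continuous, so assumption \ref{ass} holds for the weak-$*$ topology. The set $B_1$ contains a ball of $H^\nu$ and is contained in a ball of $B^\nu_{1,\infty}$. Therefore $H(B_1,x)\simeq x^{-d/\nu}$ for small $x$ \cite[Sect.~3.3]{ET}.

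By proposition \ref{prop:entropy} and theorem \ref{thm:main}, Tikhonov regularization attains
\[
\E\ell\lesssim L\Big(\frac{\delta^2}N\Big)^{\frac\nu{2\nu+d}}
\]
up to a logarithmic factor. Every positive measure satisfies the source condition with $w\equiv1$. Thus $B_1\subset\Sigma(1,1)-\Sigma(1,1)$ and $\cN_1(\eps,1)\gtrsim\eps^{-d/\nu}$. By theorem \ref{thm:main}, no rate $(a,b)$ with a larger exponent of $\delta^2/N$ is attainable, whatever the value of $a$. Note that the Bregman distance between any two of these positive measures is zero.

\subsection{Random angle X-ray tomography}

The semidiscrete Radon transform of \cite[Sect.~6]{BBHR} has the form
\[
[(Af)(\vartheta)]_j=\int_{\mathcal D}f(x)\,\varrho\Big(\frac{x\cdot\vartheta-s_j}{|I_j|}\Big)dx,\qquad\vartheta\in S^1,\quad j=1,\dots,m.
\]
Here $\mathcal D\subset\R^2$ is bounded, the detector cell $I_j$ has midpoint $s_j$, and $\varrho$ is the detector profile. If $\varrho\in C^k$ with $k\ge2$, then $A$ is bounded from $L^1(\mathcal D)$ to $C^k(S^1;\R^m)$. Hence $H(B_1,x)\lesssim x^{-1/k}$ for every $\mu$ and every penalty whose sublevel sets are bounded in $L^1(\mathcal D)$.

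The total variation in $\R^2$ of functions supported in $\overline{\mathcal D}$ satisfies assumption \ref{ass} for the $L^1$ topology. The Besov penalties of \cite[Sect.~6]{BBHR}, with $1<p\le2$, satisfy it for the weak topology. They also satisfy the condition of proposition \ref{prop:entropy}(2), by \eqref{eq:scalar} and H\"older's inequality. Up to logarithms, Tikhonov regularization therefore converges at the rates
\[
\Big(\frac{\delta^2}N\Big)^{\frac k{2k+1}}\ \text{ for total variation},\qquad\Big(\frac{\delta^2}N\Big)^{\frac{2k}{4k+1}}\ \text{ for Besov penalties}.
\]
This is consistent with the decay $N^{-1/3}$ observed in the fixed noise experiments of \cite{BBHR}, since these use the larger parameter $\alpha\simeq N^{-1/3}$.

\section{Sharpness of the threshold}\label{sec:sharp}

We now prove theorem \ref{thm:sharp}. In our example, many design points carry so little mass that they are almost invisible in $Y_\mu$. Together they still receive a share of order $1/\log N$ of the sample, and the regularized solution fits the noise there.

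\subsection{The example}

Split $U=\{1,2,\dots\}$ into blocks $U_n$ of size $2^n$, $n\ge1$. Give each point of $U_n$ the mass $\mu_n=2^{-n}m_n$, where $m_n$ is proportional to $1/(n\log^2(n+1))$ and $\sum_nm_n=1$. For a real sequence $f$, let $f_n$ be its restriction to $U_n$. Define $X$ and $A$ by
\[
\norm f_X^2=\sum_{n\ge1}\big(\norm{f_n}_2^2+c_n^2\norm{f_n}_p^2\big),\qquad(Af)(u)=f(u).
\]
For $b=\frac12$ we take $p=1$ and $c_n=1/n$. For $\frac12<b<1$ we take $1<p<2b$ and $c_n=2^{-\eta n}$, where $\eta=\frac1p-\frac1{2b}\in(0,\frac12)$.

Assumption \ref{ass} holds for $R=\frac12\norm\cdot_X^2$ and the topology of pointwise convergence. Subgradients of $R$ are computed block by block. If $r\in\partial R(f)$ and $f(u)\ne0$, then $r(u)$ has the sign of $f(u)$ and $|r(u)|\ge|f(u)|$. Moreover, $D_R(f,f')\ge\norm{f-f'}_2^2$. For $p>1$ the function $\frac12\norm\cdot_p^2$ is $(p-1)$-strongly convex with respect to $\norm\cdot_p$. In that case $D_R(f,f')\ge(p-1)\norm{f-f'}_X^2$, and $X$ is $2$-convex.

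\begin{prop}
In this example the rate $(b,b)$ is attainable.
\end{prop}

\begin{proof}
We verify (ii) using two standard facts. Keeping the $k$ largest entries of a vector $x$ leaves an $\ell^2$ error of at most $k^{1/2-1/p}\norm x_p$. Further, the elements of $L\Ball$ with at most $k$ nonzero entries, all in the first $n_1$ blocks, have $\eps$-entropy at most $Ck(n_1+\log(3L/\eps))$ for $\eps\le L$.

Let $b=\frac12$ and $(f,w)\in\Omega(\rho,L)$. The subgradient $r=A_\mu^*w$ satisfies $\norm{r_n}_2\le\sqrt{\mu_n}L$. Hence $\norm{f_n}_\mu\le\mu_nL\le2^{-n}L$, and discarding the blocks beyond $n_1=\lceil\log_2(2L/\eps)\rceil$ changes $f$ by at most $\eps$ in $Y_\mu$. On the support of $f_n$ we have $|r(u)|\ge c_n^2\norm{f_n}_1$. If this support has more than $k$ points, it follows that $\norm{f_n}_1\le n^2\sqrt{\mu_n}L/\sqrt k$. In any case, keeping the $k$ largest entries of $f_n$ leaves an error of at most $2^{-n}n^2L/k$ in $Y_\mu$. In block $n\le n_1$ we keep
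\[
\min\{2^n,\lceil2^{-n}n_1^3L/\eps\rceil\}\le1+\sqrt{n_1^3L/\eps}
\]
entries, at a cost of at most $\eps/n_1$. This gives $\cN_\rho(3\eps,L)\lesssim(L/\eps)^{1/2}\log^4(2L/\eps)$, which implies (ii).

Let $b>\frac12$ and $\norm f_X\le1$. Then $\norm{f_n}_\mu\le2^{-n/2}$, so the blocks beyond $n_1\simeq\log(e/\eps)$ may be discarded. Keeping the $k\le2^n$ largest entries of $f_n$ leaves an error in $Y_\mu$ of at most
\[
2^{-n(1/2-\eta)}k^{1/2-1/p}\le k^{-1/(2b)} .
\]
It thus suffices to keep at most $\lceil(n_1/\eps)^{2b}\rceil$ entries in each block. Hence $H(B_1,\eps)\lesssim\eps^{-2b}\log^4(e/\eps)$, and proposition \ref{prop:entropy}(2) applies.
\end{proof}

\subsection{The lower bound for Tikhonov regularization}

Let $\delta=1$ and let $N$ be large. Choose $n$ with $\mu_n\simeq N^{-1/3}$ and a point $j\in U_n$. Let $f^\dagger(j)=\frac12\sqrt{\mu_n}$, and let $f^\dagger$ vanish elsewhere. Then $r^\dagger=(1+c_n^2)f^\dagger$ is a subgradient, and $r^\dagger=A_\mu^*w$ with $\norm w_\mu=(1+c_n^2)/2\le1$. So $(f^\dagger,w)\in\Omega(1,1)$.

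Write $\hat f=\fdan$. Let $\hat\mu(u)$ be the fraction of design points equal to $u$, and let $z(u)=\frac1N\sum_{i:u_i=u}g_i^\delta$. The optimality condition \eqref{eq:opt} becomes
\begin{equation}\label{eq:optex}
\alpha\hat r(u)+\hat\mu(u)\hat f(u)=z(u),\qquad u\in U.
\end{equation}
Let $U'=\bigcup_{n'\ge N}U_{n'}$, and let a prime denote restriction to $U'$. We have $\mu(U')\simeq1/\log N$, and $f^\dagger$ vanishes on $U'$. With probability tending to one,
\begin{equation}\label{eq:three}
|z(j)|\le2\mu_nf^\dagger(j),\qquad\max_{u\in U'}\hat\mu(u)\le\frac1N,\qquad\norm{z'}_2^2\ge\frac{\mu(U')}{2N}.
\end{equation}
Indeed, $z(j)$ has mean $\mu_nf^\dagger(j)\simeq N^{-1/2}$ and variance at most $2\mu_n/N\simeq N^{-4/3}$. The second property fails with probability at most $N^22^{-N}$. When it holds, $\norm{z'}_2^2=N^{-2}\sum_{i:u_i\in U'}\xi_i^2$, and Chebyshev's inequality gives the third. The event \eqref{eq:three} does not depend on $\alpha$. On this event we distinguish two cases.

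If $\alpha\ge4\mu_n$, then \eqref{eq:optex} gives $|\hat f(j)|\le|z(j)|/\alpha\le\frac12f^\dagger(j)$. Hence
\[
D_R(\hat f,f^\dagger)\ge\norm{\hat f-f^\dagger}_2^2\ge\mu_n/16\simeq N^{-1/3}.
\]

Now let $\alpha<4\mu_n$. The sequence $z'$ has at most $N$ nonzero entries, and $c_{n'}N^{1/p-1/2}\le1$ for $n'\ge N$. Therefore $\norm{z'}_X\le\sqrt2\norm{z'}_2$. Since $R$ is additive over blocks, $\hat r'\in\partial R(\hat f')$, so that $\norm{\hat r'}_{X^*}=\norm{\hat f'}_X$. Pairing \eqref{eq:optex} with $z'$ yields
\[
\norm{z'}_2^2\le\big(\sqrt2\,\alpha+N^{-1}\big)\norm{\hat f'}_X\norm{z'}_2 .
\]
Each block makes a nonnegative contribution to the Bregman distance. Consequently,
\[
D_R(\hat f,f^\dagger)\ge\langle\hat r',\hat f'\rangle=\norm{\hat f'}_X^2\gtrsim N^{2/3}\,\frac{\mu(U')}N\simeq\frac{N^{-1/3}}{\log N}.
\]
This completes the proof of theorem \ref{thm:sharp}. \qed

\section{Conclusions}

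For every convex penalty, the entropy of the source set in the data space plays the role that the effective dimension plays in Hilbert spaces: it determines which polynomial rates are attainable. Tikhonov regularization attains all of them in the range $a+b<1$, and this statement fails at $a+b=1$. For squared norms the boundary is the exponent $2/5$, at which the method can fall back to the exponent $1/3$.

Three questions remain open. We do not know whether the logarithmic factors are necessary, or whether a single noise level suffices for the lower bound for every convex penalty. It would also be interesting to find a corresponding characterization for $\delta\to0$, where the error caused by the random design eventually dominates.

\appendix

\section{Technical lemmas}

Throughout the appendix, $\zeta$ and $\zeta'$ are independent standard Gaussian vectors in a finite-dimensional Euclidean space. The first lemma is a variant of Pisier's logarithmic bound on the $K$-convexity constant \cite[Ch.~2]{Pisier}, and its proof follows his argument.

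\begin{lemma}\label{lem:smooth}
Let $\norm\cdot_*$ be a norm on $Y_\mu$ with $\norm\cdot_*\le\norm\cdot_\mu/\eps$, and let $n\ge1$ be an integer. Let $F$ be a measurable map into $Y_\mu$ with $\norm F_\mu\le2^n\eps$ and $\E\norm{F(\zeta)}_*\le12$. Then $O_zF(\zeta)=\E_{\zeta'}F(z\zeta+\sqrt{1-z^2}\,\zeta')$ satisfies
\[
\E\norm{O_zF(\zeta)-\E F}_*\le32nz\qquad\text{for }0\le z\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
Let $F=\sum_jF_j$ be the expansion into Hermite components of degree $j$, so that $O_zF=\sum_jz^jF_j$. Put $\pi(z)=\sum_{j\le n}z^jF_j$. For $|z|\le\frac12$, orthogonality gives
\[
\E\norm{O_zF-\pi(z)}_*\le\eps^{-1}|z|^{n+1}2^n\eps\le|z| .
\]
By Jensen's inequality $\E\norm{O_zF}_*\le12$. Thus $\pi$ is a polynomial of degree at most $n$ that is bounded by $13$ on $[-\frac12,\frac12]$ in the norm $\E\norm\cdot_*$. Bernstein's inequality extends to polynomials with values in a normed space by duality. It gives $\E\norm{\pi'(z)}_*\le13n(\frac14-z^2)^{-1/2}\le31n$ for $|z|\le\frac14$. Since $\pi(0)=\E F$, the claim follows.
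\end{proof}

The second lemma uses the $MM^*$ estimate of Figiel, Tomczak-Jaegermann, Lewis and Pisier \cite[Ch.~2 and 3]{Pisier}. It states that for every symmetric convex body $Q\subset\R^n$, with gauge $\norm\cdot_Q$, there is a positive definite operator $T$ such that
\begin{equation}\label{eq:MM}
\E\sup_{g\in Q}\langle T\zeta,g\rangle\cdot\E\norm{T^{-1}\zeta}_Q\le Cn\log(1+n),
\end{equation}
where $C$ is an absolute constant. The iteration below is of a type due to Milman and Pisier.

\begin{lemma}\label{lem:decomp}
Let $Q$ be a symmetric convex body in a finite-dimensional Euclidean space $F$. Let $l\ge1$, and suppose that $H(Q,x_j)\le2^j$ for all $j>l$. Then there is an orthogonal decomposition $F=F_l\oplus\bigoplus_{j>l}E_j$ with $\dim F_l\le2^l$ and $\dim E_j\le2^j$ such that the projections $P_j$ onto $E_j$ satisfy
\[
\E\sup_{g\in Q}\langle\zeta,P_jg\rangle\le Cj\,2^{j/2}x_j ,
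\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Start with $F_J=F$ for some $J\ge l$ with $2^J\ge\dim F$, and proceed downwards. Suppose that $j>l$ and $\dim F_j\le2^j$, and put $n=2^{j-1}$. If $\dim F_j\le n$, set $F_{j-1}=F_j$ and $E_j=\{0\}$. Otherwise, let $Q_j$ be the projection of $Q$ onto $F_j$ and take $T$ from \eqref{eq:MM} for $Q_j$. Scale $T$ so that its $n$th smallest eigenvalue is $1$. Let $F_{j-1}$ be spanned by eigenvectors of the $n$ smallest eigenvalues, let $P$ be the projection onto it, and let $E_j$ be its orthogonal complement in $F_j$.

On $F_j$ we have $P_j\le T^2$ and $P\le T^{-2}$. The expectation of a convex function of a centred Gaussian vector increases with the covariance. Hence \eqref{eq:MM} implies
\[
\E\sup_{g\in Q}\langle\zeta,P_jg\rangle\cdot\E\norm{P\zeta}_{Q_j}\le Cj2^j .
\]
The section $Q_j\cap F_{j-1}$ is covered by at most $e^{2n}$ balls of radius $x_j$. Its volume is therefore at most that of an $n$-dimensional ball of radius $e^2x_j$. By polar integration and Jensen's inequality, the mean of $\norm\cdot_{Q_j}$ over the unit sphere of $F_{j-1}$ is at least $1/(e^2x_j)$. Thus $\E\norm{P\zeta}_{Q_j}\ge\sqrt n/(Cx_j)$, and the claim follows.
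\end{proof}

\end{document}
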